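\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ALG}{\textnormal{\textsf{ALG}}}
\newcommand{\Cert}{\textnormal{\textsf{Col-Cert}}}

\title{Only Min-Max Regret Is Tractable in Convex Grouped Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

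\begin{document}
\maketitle

\begin{abstract}
Several groups face related bandit problems and pool their observations. Their mean rewards are linked by arbitrary known linear constraints, and performance is measured by a monotone norm of the vector of group regrets. For every such norm, scaled so that each group alone counts for one, we determine how close a polynomial-time algorithm can come to the minimax optimum. Under the randomized exponential time hypothesis, the best ratio is the norm of the all-ones vector, up to polylogarithmic factors. On the positive side, a single algorithm attains the optimal worst-group regret up to polylogarithmic factors, for every convex model and every horizon. On the negative side, no efficient algorithm has a substantially better worst-case ratio than this one for any other norm. In particular, the total regret of $N$ groups cannot be brought within a factor $N^{1-\epsilon}$ of its optimum unless $\mathrm{NP}=\mathrm{RP}$.
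\end{abstract}

\section{Introduction}

When several populations pool their bandit observations, an experiment run on one of them informs all the others, while its cost stays with the population that ran it. Standard algorithms can divide this cost very unevenly \cite{RSVW18,BF24}. Any remedy starts from a rule for scoring the vector of regrets. The classical rule is the sum. Blanchard and Goyal \cite{BG25} studied the maximum, which they call the \emph{collaborative regret}. For groups that differ only in which arms they may pull, they gave an algorithm that is nearly optimal for every pattern of shared arms. They left richer forms of heterogeneity open.

Such forms are common. A treatment may act similarly but not identically on two populations, rewards may be linear in group-specific features, or a response may be monotone in the dose. Each of these assumptions says that the table of mean rewards lies in a known convex set. This raises two questions. Is there one efficient method that shares exploration optimally under all such assumptions? And does the answer depend on the scoring rule?

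One might expect the fair rule to be the difficult one. When indivisible goods with additive values are allocated, maximizing the total value is trivial, whereas maximizing the smallest value is NP-hard \cite{BD05}. We show that for exploration the situation is reversed.

\paragraph{Our Contributions.}
Let there be $N$ groups, $m$ group--arm pairs and $T$ rounds. We give an algorithm \Cert{} such that, for every compact convex set $\Theta$ of mean rewards,
\[
\sup_{\theta\in\Theta}\Ebb\Big[\max_g\Reg_g(\Cert;\theta)\Big]\lesssim
\Big(1+\inf_{\ALG}\sup_{\theta\in\Theta}\Ebb\Big[\max_g\Reg_g(\ALG;\theta)\Big]\Big)\log^3T\,\log(mT).
\]
The hidden constant is universal, and no symmetry, regularity or burn-in is required. The groups may be given arbitrary weights. The algorithm runs in polynomial time when $\Theta$ is a polytope, although the benchmark ranges over all algorithms (Theorem~\ref{thm:upper}).

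Now score the regrets by any monotone norm in which the unit vectors have norm one, and let $\kappa=\|(1,\ldots,1)\|$. The bound above puts \Cert{} within a factor $\widetilde O(\kappa)$ of the optimum for that norm. We prove that this is the best possible ratio for polynomial-time algorithms, \emph{for every norm} (Theorem~\ref{thm:lower}). Under the randomized exponential time hypothesis, and up to polylogarithmic factors, the picture is as follows.
\begin{center}
\begin{tabular}{l|c}
Objective & Best polynomial-time ratio\\\hline
Regret of the worst group & $1$\\
Sum of the $k$ largest regrets & $k$\\
Largest total regret of a subpopulation $S$, among a family covering the groups & $\max_S|S|$\\
$\ell_p$ norm of the regrets & $N^{1/p}$\\
Total regret & $N$
\end{tabular}
\end{center}
Thus a norm can be optimized efficiently up to polylogarithmic factors only when it agrees with the maximum up to such factors. Under a nonuniform complexity assumption, hardness persists for a fixed sequence of models on which unlimited preprocessing is allowed.

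\paragraph{Related works.}
Grouped bandits were introduced by Baek and Farias \cite{BF24}, who studied asymptotic Nash bargaining. The closest work is \cite{BG25}. In its shared-arm model, that paper has fewer logarithmic factors than Theorem~\ref{thm:upper}, and it also has instance-dependent bounds, which we do not pursue. Collaboration under a specific linear coupling of rewards is studied in \cite{RVK22}. For a single learner, general structures are treated asymptotically in \cite{CMP17,VG20}.

At finite horizons, the main general tool is the decision-estimation coefficient (DEC) \cite{FKQR21,FGH23}. For a single learner and a convex class, it is related to minimax regret in \cite{FRSS22,CFH24} under regularity conditions, and to offline minimax risk in \cite{DZJG26}. For multi-agent problems, \cite{FFGR23} shows that bounds of this kind have unavoidable gaps over general classes. These results do not yield Theorem~\ref{thm:upper}, where the joint action set is exponentially large and the optimal regret can be far below $\sqrt T$.

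Several of our ingredients are known. Condition~\ref{cond} below bounds a localized offset DEC. Optimizing the sampling distribution together with the estimators is exploration by optimization \cite{LS20}. Affine estimators over convex sets come from \cite{Don94,JN09}, and weighting several constraints goes back to \cite{Bla56}. Our update combines the Prod rule \cite{CMS07} with a variance bonus in the style of \cite{ACFS02}. What we add is a localization by a previously learned allocation, and an averaging argument that extracts an experiment from an arbitrary algorithm (Lemma~\ref{lem:extract}).

Computational hardness is known for other single-learner bandit problems \cite{BPDS25,KP26}. Our hard models are tractable for the maximum, so their hardness comes from the objective. The reduction uses consistency graphs \cite{FGLSS96}, random repetition of constraints \cite{Zuc96}, and the pruning idea from the theory of membership comparable sets \cite{Ogi95,Siv99}.

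\paragraph{Outline.}
\cref{sec:setup} defines the model. \cref{sec:main} presents the algorithm and the theorems, \cref{sec:sketch} explains the proofs, and \cref{sec:conclusion} lists open questions. Complete proofs are in the appendices.

\section{Formal setup and preliminaries}\label{sec:setup}

There is a set $\Gcal$ of $N$ groups, and group $g$ has a finite nonempty set of arms $\Acal_g$. Let $\Ecal=\{(g,a):g\in\Gcal,\ a\in\Acal_g\}$ and $m=|\Ecal|\ge2$. An \emph{instance} is a vector $\theta\in[0,1]^\Ecal$ of mean rewards. A \emph{convex model} is a nonempty compact convex set $\Theta$ of instances. The model and the horizon $T\ge2$ are known, and the instance is not.

In round $t$, each group $g$ pulls an arm $a_g(t)\in\Acal_g$ and receives $\theta_{g,a_g(t)}$ plus independent standard Gaussian noise. All rewards become public after the round. The regret of group $g$ is
\[
\Reg_g(\ALG;\theta)=\sum_{t=1}^T\Big(\max_{a\in\Acal_g}\theta_{g,a}-\theta_{g,a_g(t)}\Big).
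\]
The Gaussian model of \cite{BG25} is the polytope defined by $\theta_{g,a}=\theta_{g',a}$ for all shared arms $a$. Other examples are bounded discrepancies $|\theta_{g,a}-\theta_{g',a}|\le\epsilon_{g,g'}$, additive group effects, shape constraints, and linear rewards with a convex parameter set.

For weights $b\in[1,\infty)^\Gcal$, the minimax collaborative regret is
\[
\Rcal_T(\Theta,b)=\inf_{\ALG}\sup_{\theta\in\Theta}\Ebb\Big[\max_{g\in\Gcal}\frac{\Reg_g(\ALG;\theta)}{b_g}\Big].
\]
An \emph{objective} is a norm $\|\cdot\|$ on $\Rbb^\Gcal$ such that every standard basis vector has norm $1$, and $\|x\|\le\|y\|$ whenever $0\le x\le y$. With $\kappa=\|(1,\ldots,1)\|\in[1,N]$, every $x\ge0$ satisfies
\begin{equation}\label{eq:norms}
\max_g x_g\le\|x\|\le\min\Big(\kappa\max_gx_g,\ \sum_gx_g\Big).
\end{equation}
Write $\Reg$ for the vector of regrets and $\OPT_T(\Theta)=\inf_{\ALG}\sup_{\theta\in\Theta}\Ebb\|\Reg(\ALG;\theta)\|$. An algorithm is \emph{$\rho$-competitive} on $(\Theta,T)$ if
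\[
\sup_{\theta\in\Theta}\Ebb\|\Reg(\ALG;\theta)\|\le\rho\,\big(1+\OPT_T(\Theta)\big).
\]

In computational statements, $\Theta$ is a polytope given by rational linear inequalities, possibly with auxiliary variables, and $b$ is rational. A \emph{polynomial-time} algorithm is randomized, reads rewards to finite precision, and runs in time polynomial in $T$ and the length of its input. The symbol $\lesssim$ hides universal constants, and $J=\lceil\log_2T\rceil$.

\section{Main results}\label{sec:main}

\subsection{Algorithm description}

An \emph{allocation} $p\in[0,1]^\Ecal$ gives each group a distribution over its arms. Let $\Pcal$ be the set of allocations. For $e=(g,a)$, define
\[
f_e(p,\theta)=\frac1{b_g}\Big(\theta_{g,a}-\sum_{a'\in\Acal_g}p_{g,a'}\theta_{g,a'}\Big)\in[-1,1],
\qquad F(p,\theta)=\max_{e\in\Ecal}f_e(p,\theta)\in[0,1].
\]
So $F$ is the largest weighted one-round regret. It is convex in each argument.

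The algorithm works in epochs. It keeps an allocation $\hat p$ and an accuracy $\alpha$, and considers only the instances in the convex set
\[
U=U(\hat p,\alpha)=\{\theta\in\Theta:F(\hat p,\theta)\le\alpha\}.
\]
It also keeps a parameter $\gamma$, which is a guess at the attainable regret, and a weight $W_e$ for each pair $e$.

In each round it chooses an allocation $p$ and vectors $\phi_e\in\Rbb^\Ecal$, for $e\in\Ecal$, from the polytope
\[
\Kcal=\{(p,\phi):p\in\Pcal,\ |\phi_{e,j}|\le2\gamma p_j\text{ for all }e,j\in\Ecal\}.
\]
With the convention $0/0=0$, let
\[
c_e=\max_{\theta\in U}\big\{f_e(p,\theta)-\langle\phi_e,\theta\rangle\big\},\qquad
u_e(\theta)=c_e+\langle\phi_e,\theta\rangle,\qquad
v_e=\sum_{j\in\Ecal}\frac{\phi_{e,j}^2}{p_j}.
\]
We call $u_e$ a \emph{certificate}, because $u_e\ge f_e(p,\cdot)$ on $U$. It can be estimated from one round. If each group draws its arm independently from $p$, resulting in the pair $j_g$ and the reward $Y_g$, then
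\[
\hat u_e=c_e+\sum_{g\in\Gcal}\frac{\phi_{e,j_g}}{p_{j_g}}Y_g
\]
has mean $u_e(\theta)$. Its variance is at most $2v_e$, since each reward has second moment at most $2$.

With $w_e=W_e/\sum_jW_j$, the algorithm tries to minimize over $\Kcal$ the convex function
\[
\Psi_w(p,\phi)=\max_{\theta\in U}\sum_{e\in\Ecal}w_e\Big(u_e(\theta)+\frac{v_e}{4\gamma}\Big).
\]
It needs only a \emph{solver} that either returns a point with $\Psi_w\le\alpha/8$, or correctly reports that $\min\Psi_w>\alpha/16$. In the second case we say that the solver fails. \cref{alg} gives the full procedure.

\begin{algorithm}[t]
\caption{\Cert{} (halt as soon as $T$ rounds have been played)}\label{alg}
\KwIn{model $\Theta$, weights $b$, horizon $T$}
Set $\alpha=\gamma=1$ and $L=\lceil7\log(mT)\rceil$, and let $\hat p$ be uniform\;
\While{$\alpha T>\gamma$ and $U(\hat p,\alpha)\ne\emptyset$}{
Start an epoch: set $\eta=1/(24\gamma)$ and $W_e=1$ for all $e\in\Ecal$\;
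\For{$192\gamma L/\alpha$ rounds}{
Run the solver. If it fails, double $\gamma$ and abort the epoch\;
Let each group draw its arm independently from the returned allocation $p$\;
Multiply each $W_e$ by $M_e=\max\big(\tfrac12,\ 1+\eta\hat u_e+4\eta^2v_e\big)$\;
}
If the epoch was not aborted, set $\hat p$ to the average of its allocations and halve $\alpha$\;
}
Play $\hat p$ in all remaining rounds\;
\end{algorithm}

\subsection{Collaborative regret bounds for every convex model}

\begin{theorem}\label{thm:upper}
For every convex model $\Theta$, weights $b\in[1,\infty)^\Gcal$, horizon $T\ge2$ and instance $\theta\in\Theta$, with probability at least $1-T^{-2}$,
\[
\max_{g\in\Gcal}\frac{\Reg_g(\Cert;\theta)}{b_g}\lesssim\big(1+\Rcal_T(\Theta,b)\big)\log^3T\,\log(mT).
\]
The same bound holds in expectation. On polytopes, \Cert{} runs in polynomial time.
\end{theorem}

The proof is in \cref{app:upper}. The algorithm is not told $\Rcal_T(\Theta,b)$. The weights can be read as regret budgets: if some algorithm meets them, in the sense that $\Rcal_T(\Theta,b)\le1$, then \Cert{} gives every group regret $\widetilde O(b_g)$. Taking unit weights and applying \eqref{eq:norms} gives a guarantee for all objectives at once.

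\begin{corollary}\label{cor:norm}
With unit weights, \Cert{} is $O(\kappa\log^3T\log(mT))$-competitive for every objective, every convex model and every horizon.
\end{corollary}

\subsection{Computational lower bounds for every objective}

The algorithm in Corollary~\ref{cor:norm} does not even look at the objective. Nevertheless, an efficient algorithm designed for the objective cannot guarantee much more. Recall that the randomized exponential time hypothesis (ETH) rules out randomized $2^{o(k)}$-time algorithms for 3-SAT on $k$ variables. The class $\mathrm{UP}$ consists of the NP languages that have a verifier accepting at most one witness per input.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. For each $N$, fix any objective on $N$ groups, and let $\kappa_N$ be the norm of the all-ones vector. Call a problem $(\Theta,T)$ \emph{small} if $m$, $T$ and the description length of the polytope $\Theta$ are at most $N^C$. Let $\epsilon>0$.
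\begin{enumerate}
\item[(a)] Under randomized ETH, no polynomial-time algorithm is $(\kappa_N/\log^CN)$-competitive on all small problems.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm is $\kappa_NN^{-\epsilon}$-competitive on all small problems.
\item[(c)] Unless $\mathrm{UP}\subseteq\mathrm{P/poly}$, there is a fixed sequence of small problems, at most one for each $N$, such that no family of polynomial-size randomized circuits is $\kappa_NN^{-\epsilon}$-competitive on all of them.
\end{enumerate}
\end{theorem}

The proof is in \cref{app:lower}. On small problems, Corollary~\ref{cor:norm} gives the ratio $O(\kappa_N\log^4N)$, so (a) is tight up to polylogarithmic factors. Part (c) shows that studying the model in advance does not remove the difficulty. Its assumption holds if factoring has no polynomial-size circuits. The hard models are general polytopes, and we claim no hardness for the shared-arm model of \cite{BG25}.

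\section{Proof sketch for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:sketch}

The proof of Theorem~\ref{thm:upper} passes through a one-round condition. It asks for an allocation that improves on $\hat p$, except on instances that it helps to distinguish from a reference instance. For $x\in\Rbb_+^\Ecal$, write $D_x(\theta,\bar\theta)=\sum_ex_e(\theta_e-\bar\theta_e)^2$.

\begin{condition}[with parameter $\gamma$]\label{cond}
For all $\hat p\in\Pcal$, $\alpha\in(\gamma/T,1]$ and $\bar\theta\in U(\hat p,\alpha)$, there is $p\in\Pcal$ such that
\[
F(p,\theta)\le\frac{\alpha}{16}+\gamma D_p(\theta,\bar\theta)\qquad\text{for all }\theta\in U(\hat p,\alpha).
\]
\end{condition}

The main step derives this condition from the mere existence of a good algorithm.

\begin{lemma}\label{lem:extract}
Condition~\ref{cond} holds for every $\gamma\ge\gamma^\star:=2^{41}J^2(1+\Rcal_T(\Theta,b))$.
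\end{lemma}

By duality, it is enough to find $p$ against a given prior on $U$. We run a near-optimal algorithm on $\bar\theta$ and use the empirical allocation of one well-chosen run. A change of measure controls the instances that this run cannot distinguish from $\bar\theta$. The difficulty lies with rare instances that are both costly and easy to distinguish. We dilute such an instance by averaging it with further draws from the prior. The average is hard to distinguish from $\bar\theta$. It is also still costly, because each group's regret is nonnegative and almost linear on $U$. So these instances cannot contribute much.

A second use of duality removes the reference instance, and two supermartingales then control an epoch.

\begin{lemma}\label{lem:solver}
If Condition~\ref{cond} holds for the current $\gamma$, the solver does not fail.
\end{lemma}

\begin{lemma}\label{lem:epoch}
Let $\delta=(mT)^{-3}$, and suppose that the true instance $\theta$ lies in $U$ when an epoch starts. With conditional probability at least $1-(N+1)\delta$, the allocations $p_t$ played in that epoch satisfy $\sum_tf_e(p_t,\theta)\le96\gamma L$ for all $e\in\Ecal$.
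\end{lemma}

Each completed epoch therefore halves the error of $\hat p$ at cost $O(\gamma^\star L)$, and there are at most $J$ epochs.

For Theorem~\ref{thm:lower}, we build a model with a long list of possible scenarios. One group, the scout, can check any scenario at a price. Each scenario, if missed, may hurt a few other groups, but at most one can hurt all of them together. Identifying that one requires solving a hard search problem. For the maximum, the distinction is irrelevant. For an objective with large $\kappa$, a competitive algorithm must check the dangerous scenario and cannot afford to check most of the others. By simulating the algorithm and watching its scout, we obtain a short list containing the dangerous scenario. Repeating this recovers a witness for the search problem.

\section{Conclusion}\label{sec:conclusion}

The min-max criterion is usually chosen for its fairness. In convex grouped bandits it is also singled out by computation: up to polylogarithmic factors, it is the only monotone norm for which exploration can always be shared near-optimally in polynomial time. It remains open whether other objectives become tractable on centrally symmetric models, how many logarithmic factors Theorem~\ref{thm:upper} really needs, and which convex models admit instance-dependent guarantees like those of \cite{BG25}.

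\appendix

\section{Proof of the collaborative regret bound on \Cert}\label{app:upper}

The standard results used in the appendices are stated in \cref{app:helper}. We first record the property that localization provides.

\begin{lemma}\label{lem:dilute}
For all $p\in\Pcal$, $\theta,\theta'\in U(\hat p,\alpha)$ and $\lambda\in[0,1]$,
\[
F\big(p,\lambda\theta+(1-\lambda)\theta'\big)\ge\lambda F(p,\theta)-\alpha.
\]
\end{lemma}

\begin{proof}
Fix a group $g$. Let $\ell(\theta)=\max_af_{g,a}(p,\theta)\ge0$, and let $h(\theta)=\sum_a(\hat p_{g,a}-p_{g,a})\theta_{g,a}/b_g$, which is linear. The difference $\ell-h$ is the weighted regret of $\hat p$ for group $g$, so it lies in $[0,\alpha]$ on $U(\hat p,\alpha)$. Hence
\[
\ell\big(\lambda\theta+(1-\lambda)\theta'\big)\ge\lambda h(\theta)+(1-\lambda)h(\theta')\ge\lambda\ell(\theta)+(1-\lambda)\ell(\theta')-\alpha\ge\lambda\ell(\theta)-\alpha.
\]
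Take the maximum over $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $R=1+\Rcal_T(\Theta,b)$, and fix an algorithm with $\Ebb[\max_g\Reg_g/b_g]\le R$ on all of $\Theta$. Fix $\gamma\ge\gamma^\star$ and $\hat p,\alpha,\bar\theta$ as in Condition~\ref{cond}. Set
\[
t_0=\lceil2^{-15}\gamma/\alpha\rceil\le T,\qquad A=\alpha t_0,\qquad\text{so that}\qquad2^{26}J^2R\le A\le2^{-14}\gamma.
\]
The function $F(p,\theta)-\gamma D_p(\theta,\bar\theta)$ is convex and continuous in $p$. By the minimax theorem, it suffices to find, for each finitely supported distribution $\mu$ on $U$, an allocation $p$ with
\begin{equation}\label{eq:goal}
\Ebb_{\theta\sim\mu}F(p,\theta)\le\frac\alpha{16}+\gamma\,\Ebb_{\theta\sim\mu}D_p(\theta,\bar\theta).
\end{equation}

\paragraph{Step 1: stopping the algorithm.}
Let $X_t\in\Rbb_+^\Ecal$ count the pulls in rounds $1,\ldots,t$. Let $\tau$ be the first $t\le t_0$ with $\Ebb_\mu D_{X_t}(\theta,\bar\theta)>2^{-18}$, or $t_0$ if there is none. The \emph{record} consists of the pulls in rounds $1,\ldots,\tau$ and the rewards in rounds $1,\ldots,\tau-1$. Write $\Pbb_\theta$ for its law when the instance is $\theta$. Each record defines two functions on $U$:
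\[
V(\theta)=\tau F(X_\tau/\tau,\theta),\qquad d(\theta)=\sqrt{D_{X_{\tau-1}}(\theta,\bar\theta)}.
\]
For every record, $d$ is convex and $\Ebb_\mu d^2\le2^{-18}$. Also, $V(\theta)$ is the largest weighted regret of the first $\tau$ rounds, evaluated at $\theta$. Regret is nondecreasing in time, so $V(\theta)$ has mean at most $R$ under $\Pbb_\theta$.

\paragraph{Step 2: choosing a record.}
Call $\theta$ \emph{bad} for a record if $V(\theta)>A/64$ and $d(\theta)\le1$. Fix $\theta\in U$. Whether $t<\tau$ is decided before the rewards of round $t$ are drawn. Therefore
\[
\Lambda:=\frac{\mathrm d\Pbb_{\bar\theta}}{\mathrm d\Pbb_\theta}=\exp\big(Z-d(\theta)^2/2\big),\qquad Z=\sum(\bar\theta_e-\theta_e)(Y-\theta_e),
\]
where the sum runs over the recorded rewards $Y$ and their pairs $e$. By optional stopping, $\exp(2Z-2d(\theta)^2)$ has mean $1$ under $\Pbb_\theta$. So $\Lambda^2\mathbf 1\{d(\theta)\le1\}$ has mean at most $\exp(1)\le4$. The Cauchy--Schwarz and Markov inequalities give
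\begin{equation}\label{eq:bad}
\Pbb_{\bar\theta}(\theta\text{ is bad})\le\sqrt{4\cdot64R/A}\le2^{-9}/J.
\end{equation}
For each record and each $k\in\{1,2,4,\ldots,2^{J-1}\}$, let $\beta_k$ be the probability that the average of $k$ independent draws from $\mu$ is bad. Such averages lie in $U$. By \eqref{eq:bad} and Fubini's theorem, $\sum_k\beta_k$ has mean at most $2^{-9}$ under $\Pbb_{\bar\theta}$. From now on, fix one record with $\sum_k\beta_k\le2^{-9}$.

\paragraph{Step 3: costly instances are rare.}
For $k\in\{2,4,\ldots,2^{J-1}\}$, let
\[
S_k=\{\theta\in U:2kA<V(\theta)\le4kA,\ d(\theta)\le k/2\},\qquad q_k=\mu(S_k).
\]
Every element of $S_k$ is bad or has $d>1$. Hence $q_k\le\beta_1+2^{-18}\le1/2$.

Draw $\theta^1,\ldots,\theta^k$ independently from $\mu$. With probability $1-(1-q_k)^k\ge\frac12\min(1,kq_k)$, some draw lies in $S_k$. Let $I$ be the first such index. Given $I$, each other draw has law $\mu$ or $\mu(\cdot\mid S_k^c)$, so its value of $d$ has mean at most $2^{-8}$. Thus $\sum_{i\ne I}d(\theta^i)\le k/2$ with conditional probability at least $1/2$.

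In that case the average $\tilde\theta$ of the draws has $d(\tilde\theta)\le1$ by convexity. Lemma~\ref{lem:dilute} also gives
\[
V(\tilde\theta)\ge V(\theta^I)/k-\alpha\tau>2A-A=A.
\]
So $\tilde\theta$ is bad, which shows that $\beta_k\ge\frac14\min(1,kq_k)$. Since $\beta_k<1/4$, we obtain $kq_k\le4\beta_k$.

\paragraph{Step 4: summing.}
Suppose that $V(\theta)>A/64+8Ad(\theta)$. If $V(\theta)\le4A$, then $\theta$ is bad. Otherwise $\theta$ lies in some $S_k$, because $V\le T$ and $A\ge1$. Consequently,
\[
\Ebb_\mu V\le\frac A{64}+8A\cdot2^{-9}+4A\beta_1+\sum_{k\ge2}4kAq_k\le\frac A{32}+16A\sum_k\beta_k\le\frac A{16}.
\]
Take $p=X_\tau/\tau$, so that $\Ebb_\mu F(p,\theta)\le A/(16\tau)$. If $\tau=t_0$, this bound equals $\alpha/16$. If $\tau<t_0$, then $1/\tau<2^{18}\,\Ebb_\mu D_p(\theta,\bar\theta)$, and the bound is at most $2^{14}A\,\Ebb_\mu D_p(\theta,\bar\theta)\le\gamma\,\Ebb_\mu D_p(\theta,\bar\theta)$. In both cases \eqref{eq:goal} holds.
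\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
The sum $\sum_ew_e(u_e(\bar\theta)+v_e/(4\gamma))$ is affine in $\bar\theta$. It is continuous and convex in $(p,\phi)\in\Kcal$, since $c_e$ is a maximum of affine functions and $(x,y)\mapsto x^2/y$ is convex. By the minimax theorem, it suffices to make this sum at most $\alpha/16$ for each fixed $\bar\theta\in U$.

During an epoch we have $\alpha>\gamma/T$, so we may take $p$ from Condition~\ref{cond}. For each $e$, let $\theta^e$ maximize the concave function $f_e(p,\theta)-\gamma D_p(\theta,\bar\theta)$ over $U$. Set $\phi_{e,j}=2\gamma p_j(\theta^e_j-\bar\theta_j)$, so that $(p,\phi)\in\Kcal$. By first-order optimality, $\theta^e$ also maximizes $f_e(p,\theta)-\langle\phi_e,\theta\rangle$ over $U$. It follows that
\[
u_e(\bar\theta)=f_e(p,\theta^e)-2\gamma D_p(\theta^e,\bar\theta),\qquad\frac{v_e}{4\gamma}=\gamma D_p(\theta^e,\bar\theta).
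\]
By Condition~\ref{cond}, these two terms add up to at most $\alpha/16$ for every $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Fix a round of the epoch and a pair $e$, and condition on the past. Write $u=u_e(\theta)$ and $v=v_e$. Since $\theta\in U$, we have $u\ge f_e(p,\theta)\ge-1$. Then $M_e=\max(1/2,z+\xi)$, where
\[
z=1+\eta u+4\eta^2v\ge\tfrac34,\qquad\xi=\eta(\hat u_e-u),\qquad\Ebb\xi=0,\qquad\Ebb\xi^2\le2\eta^2v.
\]
We have $(1/2-z-\xi)_+\le(-\xi-1/4)_+\le\xi^2$, and $6\eta=1/(4\gamma)$. Hence
\begin{equation}\label{eq:up}
\Ebb M_e\le z+2\eta^2v=1+\eta\Big(u+\frac v{4\gamma}\Big).
\end{equation}
Next we claim that $1/M_e\le1/z-\xi/z^2+2\xi^2/z^2$. When $z+\xi\ge1/2$, this follows from the identity
\[
\frac1{z+\xi}=\frac1z-\frac\xi{z^2}+\frac{\xi^2}{z^2(z+\xi)}.
\]
As $\xi$ decreases below $1/2-z<0$, the left side of the claim stays equal to $2$ and the right side increases. This proves the claim. Taking expectations,
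\begin{equation}\label{eq:down}
\Ebb\frac1{M_e}\le\frac{z+4\eta^2v}{z^2}\le\frac1{z-4\eta^2v}=\frac1{1+\eta u}\le\frac1{1+\eta f_e(p,\theta)}.
\end{equation}

Let $W_e(n)$ be the weight after $n$ rounds of the epoch. Every played round has $\Psi_w\le\alpha/8$. So by \eqref{eq:up} and \eqref{eq:down}, the processes
\[
\frac{\exp(-\eta\alpha n/8)}m\sum_eW_e(n)\qquad\text{and}\qquad\frac1{W_e(n)}\prod_{t\le n}\big(1+\eta f_e(p_t,\theta)\big),
\]
stopped at the end of the epoch, are nonnegative supermartingales starting at $1$. Apply Ville's inequality to the first process, and to the second for one optimal pair $e=(g,a_g^\star)$ of each group. With probability at least $1-(N+1)\delta$, these pairs satisfy
\[
\prod_{t\le n}\big(1+\eta f_e(p_t,\theta)\big)\le m\delta^{-2}\exp(\eta\alpha n/8)\qquad\text{for all }n.
\]
For an optimal pair, $f_e\in[0,1]$ and so $\log(1+\eta f_e)\ge\eta f_e/2$. Since $\log(m\delta^{-2})\le L$ and $n\le192\gamma L/\alpha$,
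\[
\sum_{t\le n}f_e(p_t,\theta)\le\frac{\alpha n}4+\frac{2L}\eta\le96\gamma L.
\]
For any other pair of the same group, the sum is no larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every completed or aborted epoch doubles $\gamma/\alpha$, and an epoch starts only if $\gamma/\alpha<T$. So there are at most $J$ epochs. By Lemmas~\ref{lem:extract} and~\ref{lem:solver}, we always have $\gamma\le2\gamma^\star$.

Initially $\theta\in U=\Theta$. An aborted epoch leaves $U$ unchanged. If a completed epoch satisfies the conclusion of Lemma~\ref{lem:epoch}, its average allocation has $F(\cdot,\theta)\le\alpha/2$, so $\theta$ lies in the next set $U$. By induction, with probability at least $1-J(N+1)\delta$, that conclusion holds in every epoch and $\theta\in U$ throughout. On this event, the rounds after the loop contribute at most $\alpha T\le\gamma$. Writing $\ell_{g,t}=\max_af_{g,a}(p_t,\theta)$, we get
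\[
\sum_{t=1}^T\ell_{g,t}\le2\gamma^\star(96LJ+1)\qquad\text{for every }g.
\]

Let $Z_{g,t}\in[0,1]$ be the weighted regret that group $g$ incurs in round $t$. Its conditional mean is $\ell_{g,t}$. Since $\exp(x)\le1+2x$ on $[0,1]$, the process $\exp(\sum_t(Z_{g,t}-2\ell_{g,t}))$ is a supermartingale. So with probability at least $1-N\delta$, every group has $\Reg_g/b_g\le2\sum_t\ell_{g,t}+L$. The total failure probability is at most $3mT\delta\le T^{-2}$. This proves the high-probability bound. The bound in expectation follows because $\Reg_g/b_g\le T$.

Finally, suppose that $\Theta$, and hence $U$, is a polytope. A value and a subgradient of $\Psi_w$ are obtained from $m+1$ linear programs over $U$. The solver needs only additive accuracy of order $\alpha\ge1/T$, so the ellipsoid method \cite{GLS88} implements it in polynomial time.

It remains to control bit lengths. Write $\phi_{e,j}=p_j\lambda_{e,j}$ with $|\lambda_{e,j}|\le2\gamma\le2T$. Then $\Psi$ is $\poly(m,T)$-Lipschitz in $(w,p,\lambda)$. So $w$ is needed to only $O(\log(mT))$ binary places, and $(p,\lambda)$ can be rounded to a fixed grid of that precision. Because $M_e\ge1/2$, reading the rewards to $O(\log(mT))$ binary places determines $w$ accurately enough.
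\end{proof}

\section{Proof of the computational lower bounds}\label{app:lower}

Call Boolean circuits $\Gamma_0,\ldots,\Gamma_{M-1}$ with inputs $(z,w)$ \emph{exclusive} if, for each $z$, there is at most one $i$ such that $\Gamma_i(z,\cdot)$ is satisfiable. When this $i$ exists, we call it the \emph{answer} for $z$.

\begin{lemma}\label{lem:list}
There are universal integers $c_1,c_2$ such that the following holds. Let $\Gamma_0,\ldots,\Gamma_{M-1}$ be exclusive circuits of size at most $r$, where $r\ge\max(2,\log_2M)$. Let $s=r^{c_1}$ and $N\ge\max(s,3)$. In randomized time $\poly(N,M)$, one can construct a polytope $\Theta$ with $N$ groups and a horizon $T\le N^{c_2}$ that have the following property with probability at least $3/4$.

Suppose that \ALG{} is $\kappa/(640s)$-competitive on $(\Theta,T)$ for some objective. Then for any $z$, using $\poly(N,M)$ time and simulated runs of \ALG, one can compute a list of indices. With probability at least $1-2^{-N}$, the list has size at most $N^{c_2}$ and contains the answer for $z$, if there is one.
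\end{lemma}

\begin{proof}
Let $n=N-1$, and write truth values as $\pm1$.

\paragraph{Step 1: local tests.}
Let $\mathrm{Enc}$ be an efficiently computable binary code of constant relative distance $\eta_0$. By repeating it, we may assume that its length is at least $|z|+|w|$. For each $i$, consider the circuit on $(\zeta,z,w)$ that accepts when $\zeta=\mathrm{Enc}(z)$ and $\Gamma_i(z,w)$ accepts. Apply Theorem~\ref{thm:pcpp} to it with proximity parameter $\eta_0/4$.

This gives a list $\psi_i$ of constraints, each reading at most $q_0=O(1)$ variables. Denote the variables by $(\zeta,\pi)$, where $\pi$ collects $z$, $w$ and the auxiliary variables. For a suitable $c_1$, we may pad so that there are exactly $s$ variables. The lists have two properties.
\begin{enumerate}
\item[(i)] If $i$ is the answer for $z$, then some $(\mathrm{Enc}(z),\pi)$ satisfies all of $\psi_i$.
\item[(ii)] For every $\zeta$ there is an index $i(\zeta)$ such that, for all $i\ne i(\zeta)$ and all $\pi$, the assignment $(\zeta,\pi)$ satisfies at most half of $\psi_i$.
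\end{enumerate}
To see (ii), suppose that more than half of $\psi_i$ is satisfied. The string $\zeta$ makes up at least half of the tested input. It is therefore at relative distance less than $\eta_0/2$ from some $\mathrm{Enc}(z')$ for which $\Gamma_i(z',\cdot)$ is satisfiable. This determines $z'$, and exclusivity then determines $i$.

For each $i$ and each $v\in[n]$, let \emph{test} $(i,v)$ be the conjunction of $\lceil\log_2n\rceil$ constraints drawn independently and uniformly from $\psi_i$. Fix $(\zeta,\pi)$ and $i\ne i(\zeta)$. The tests $(i,v)$ are passed independently, each with probability at most $1/n$. So at least $4s$ of them are passed with probability at most $1/(4s)!\le2^{-4s}$. There are at most $M2^s\le2^{2s}$ choices of $(i,\zeta,\pi)$. Hence, with probability at least $3/4$,
\begin{equation}\label{eq:few}
\text{for all }(\zeta,\pi)\text{ and all }i\ne i(\zeta),\text{ fewer than }4s\text{ of the tests }(i,v)\text{ are passed.}
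\end{equation}
We assume \eqref{eq:few} from now on.

\paragraph{Step 2: the model.}
An \emph{option} is a triple $o=(i,v,\beta)$, where $\beta$ is an assignment to the variables of test $(i,v)$ that passes it. We call $i$ the index of the option. Each test has at most $K=(2n)^{q_0}$ options. Two options \emph{conflict} if their indices differ or their assignments disagree on some variable.

The parameters are $x_o\in[-1,1]$ for each option, and $\xi_j\in[-1,1]$ for each coordinate $\zeta_j$. They are subject to
\begin{equation}\label{eq:polytope}
x_o+x_{o'}\le0\ \text{ if $o$ and $o'$ conflict},\qquad
x_o\le\beta(\zeta_j)\,\xi_j\ \text{ if $o=(i,v,\beta)$ assigns }\zeta_j.
\end{equation}
Set
\[
P=s+nK,\qquad Q=16n^3P,\qquad B=PQ,\qquad T=400nB^2,\qquad\sigma=B/T.
\]
Both $T$ and $NB$ are at most $N^{c_2}$ for a universal $c_2$. The groups are $n$ clients and one scout.
\begin{itemize}
\item Client $v$ has a safe arm with mean $1/2$. For each option $o=(i,v,\beta)$, it also has an arm with mean $1/2+\sigma x_o$.
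\item The scout has a safe arm with mean $1$. For each parameter it has a \emph{probe}, which is an arm with mean $(1+x_o)/4$ or $(1+\xi_j)/4$.
\end{itemize}
The resulting set $\Theta$ of mean vectors is a polytope with description length $\poly(N,M)$. Each probe costs the scout between $1/2$ and $1$. A client loses at most $2\sigma$ per round, hence at most $2B$ overall.

\paragraph{Step 3: the optimum is small.}
Consider the following inefficient algorithm. The scout probes each $\xi_j$ exactly $Q$ times, and $\zeta$ is set to the signs of the estimates. The algorithm finds $i(\zeta)$ by exhaustive search. The scout then probes each option of index $i(\zeta)$ exactly $Q$ times, and afterwards plays its safe arm. The probing lasts at most $B$ rounds. After it, each client plays the arm with the best estimated mean among its safe arm and its options of index $i(\zeta)$.

The scout's regret is at most $B$. During the probing, the clients lose at most $2\sigma nB\le1$ in total. At most $P$ parameters are estimated, each without bias and with variance $16/Q$. By Chebyshev's inequality, all errors are at most $1/n$, except with probability $16n^2P/Q=1/n$. The exceptional event adds at most $2B$ to the expected total regret.

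Suppose that all errors are at most $1/n$, and call an option \emph{high} if $x_o>1/n$. A client with no high option of index other than $i(\zeta)$ loses at most $3\sigma/n$ per round. Such clients lose at most $3B$ together.

By \eqref{eq:polytope}, all high options have the same index and agree with each other. They also agree with $\zeta$, because $\beta(\zeta_j)\xi_j>1/n$ fixes the sign of the estimate of $\xi_j$. So they extend to a single assignment $(\zeta,\pi)$. If their index is not $i(\zeta)$, then by \eqref{eq:few} they belong to fewer than $4s$ clients, who lose at most $8sB$ together. By \eqref{eq:norms}, every objective therefore has
\[
1+\OPT_T(\Theta)\le2+6B+8sB\le16sB.
\]
Thus a $\kappa/(640s)$-competitive algorithm satisfies
\begin{equation}\label{eq:comp}
\Ebb\|\Reg(\ALG;\theta)\|\le\kappa B/40\qquad\text{for all }\theta\in\Theta.
\end{equation}

\paragraph{Step 4: the algorithm reveals the answer.}
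Given $z$, let $\theta^0$ be the instance with $\xi=\mathrm{Enc}(z)$ and $x_o=-1$ for all $o$. It satisfies \eqref{eq:polytope}, and it can be simulated without knowing the answer. Let $H_i$ be the event that the scout probes some option of index $i$, or that the clients together pull options of index $i$ at least $T/2$ times. The second alternative holds for at most $2n$ indices. By \eqref{eq:norms} and \eqref{eq:comp}, the expected number of probes is at most $\kappa B/20$. Hence
\begin{equation}\label{eq:short}
\sum_i\Pbb_{\theta^0}(H_i)\le\kappa B/20+2n\le NB/2.
\end{equation}

Suppose that $z$ has an answer $i^\star$, and take a satisfying assignment from (i). It selects one option of index $i^\star$ for each client. Let $\theta^1$ be obtained from $\theta^0$ by setting $x_o=1$ for these $n$ options. They do not conflict and they agree with $\xi$, so $\theta^1\in\Theta$.

Under $\theta^1$, every client has regret at least $\sigma T/2=B/2$ on the event $H_{i^\star}^c$. The indicator vector of the clients has norm at least $\max(\kappa-1,1)\ge\kappa/2$. So $\|\Reg\|\ge\kappa B/4$ on this event, and \eqref{eq:comp} gives $\Pbb_{\theta^1}(H_{i^\star}^c)\le1/10$.

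Let $\theta'$ have the clients' means of $\theta^1$ and the scout's means of $\theta^0$. It need not belong to $\Theta$. On $H_{i^\star}^c$, no arm on which $\theta'$ and $\theta^1$ differ is ever pulled, so this event has the same probability under both. The Kullback--Leibler divergence between the runs under $\theta^0$ and $\theta'$ is at most $nT(2\sigma)^2/2=1/200$. Pinsker's inequality now yields
\begin{equation}\label{eq:hit}
\Pbb_{\theta^0}(H_{i^\star})\ge1-\frac1{10}-\frac1{20}=0.85.
\end{equation}

Simulate $O(N+\log M)$ independent runs on $\theta^0$. The digits of the Gaussian rewards that \ALG{} reads can be sampled efficiently, with total variation error at most $0.01$ per run. By Hoeffding's inequality, with probability at least $1-2^{-N}$, the frequency of every $H_i$ is within $0.1$ of $\Pbb_{\theta^0}(H_i)$. Return the indices with frequency at least $0.7$. By \eqref{eq:short} there are at most $NB$ of them, and by \eqref{eq:hit} they include $i^\star$.
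\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi(y,w)$ be a circuit of size $k\le N$ that accepts at most one $w$ for each $y$. The input $y$ may be empty. Set $h=N^{c_2}$ and $M=8N^2h^4$. For $z=(y,j,q)$, let $\Gamma_i(z,w)$ accept when $\varphi(y,w)$ accepts and the integer formed by the first $j$ bits of $w$ has remainder $i$ modulo $q$. It rejects unless $1\le j\le|w|$ and $2\le q\le M$.

These circuits are exclusive. So Lemma~\ref{lem:list} applies with some $s\le(k\log N)^{c_3}$, for a universal $c_3$, provided that $s\le N$. The resulting problem $(\Theta,T)$ does not depend on $y$, and it is small if $C$ is large enough.

Suppose that we have a $\kappa_N/(640s)$-competitive algorithm for this problem. Given $y$, we find its witness, if there is one, as follows. We maintain at most $h$ candidate prefixes, starting from the empty string. At stage $j$, we extend each candidate by both possible bits. This gives at most $2h$ distinct integers below $2^k$.

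The product of their pairwise distances is less than $2^{2kh^2}$, so one of the first $2kh^2$ primes does not divide it. Hence we can find a prime $q\le2(2kh^2)^2\le M$ modulo which the candidates are distinct. We apply Lemma~\ref{lem:list} to $z=(y,j,q)$ and keep the candidates whose remainders are on the list. With probability at least $1-2^{-N}$, at most $h$ candidates survive, and the prefix of the witness is among them. We give up if more than $h$ survive.

After the last stage we check each candidate against $\varphi$, so there are no false positives. If the construction in Lemma~\ref{lem:list} succeeded, an existing witness is found with probability at least $1-k2^{-N}$. The procedure takes $\poly(N)$ time and simulated runs.

For (a), start from a 3-SAT formula on $k_0$ variables. Theorem~\ref{thm:vv} turns it into a circuit $\varphi(w)$ of size $k=\poly(k_0)$. Take $N=2^{\lceil\sqrt{k_0}\rceil}$. For a large enough universal $C$ and all large $k_0$, we have $640s\le\log^CN\le N$. Repeating the reduction $O(k_0)$ times, a $(\kappa_N/\log^CN)$-competitive polynomial-time algorithm would decide 3-SAT in randomized time $2^{O(\sqrt{k_0})}$. This contradicts randomized ETH.

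For (b), take instead $N=k^{c}$, with an integer $c=c(\epsilon)$ large enough that $640s\le\min(N^\epsilon,N)$ for all large $k$. The same procedure now runs in polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

For (c), take a language in $\mathrm{UP}\setminus\mathrm{P/poly}$. For each input length, let $\varphi(y,w)$ be its verifier, padded so that the size $k$ is strictly increasing in the input length. Choose $N$ as in (b), and fix one successful outcome $(\Theta,T)$ of Lemma~\ref{lem:list} for each large input length. Polynomial-size circuits that are $\kappa_NN^{-\epsilon}$-competitive on this sequence would put the language in $\mathrm{BPP/poly}=\mathrm{P/poly}$, a contradiction.
\end{proof}

\section{Helper results}\label{app:helper}

\subsection{Duality and concentration}

\begin{theorem}[Minimax theorem \cite{Fan53}]
Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $Y$ be a nonempty convex set. If $G:X\times Y\to\Rbb$ is continuous and convex in $x$ and affine in $y$, then $\min_x\sup_yG(x,y)=\sup_y\min_xG(x,y)$.
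\end{theorem}

\begin{theorem}[Ville's inequality]
A nonnegative supermartingale $(Z_t)$ with $Z_0=1$ satisfies $\Pbb(\sup_tZ_t\ge1/\delta)\le\delta$ for every $\delta>0$.
\end{theorem}

\subsection{Results from complexity theory}

Binary codes with constant relative distance and polynomial-time encoding exist by \cite{Jus72}. We also use the following two theorems.

\begin{theorem}[PCPs of proximity \cite{BGH06,DR06}]\label{thm:pcpp}
For every proximity parameter $\eta>0$, there are a constant $q_0$ and a polynomial-time algorithm that maps a Boolean circuit with input $x$ to a list of constraints on $x$ and on auxiliary Boolean variables $\pi$. Each constraint reads at most $q_0$ variables. If the circuit accepts $x$, then some $\pi$ satisfies all constraints. If $x$ is at relative Hamming distance at least $\eta$ from every accepted input, then every $\pi$ satisfies at most half of them.
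\end{theorem}

\begin{theorem}[Isolation \cite{VV86}]\label{thm:vv}
A randomized polynomial-time algorithm maps each formula on $k_0$ variables to a circuit, with the following guarantee. If the formula is unsatisfiable, so is the circuit. If it is satisfiable, the circuit has exactly one satisfying input with probability $\Omega(1/k_0)$.
\end{theorem}

\end{document}
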